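# Fixation probability of an opinion on weighted networks to all orders in the selection intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Yang and Szolnoki computed, to first order in the selection intensity $\beta$, the probability $\rho_A$ that an opinion held by one agent takes over a network of $N$ agents under pairwise comparison. We prove an expansion to higher orders with a multiplicative error bound, for arbitrary scores on any finite connected undirected weighted network. Let $\kappa$ be $\beta$ times a scale for the total score, let $\pi_*$ and $t_{\rm mix}$ be the largest stationary probability and the mixing time of the random walk, and put $\varepsilon=\pi_*(1+t_{\rm mix})$. If $k\le1/\pi_*$ and $\nu=C_0k^{11}\varepsilon\kappa\le1/2$, where $C_0$ is an absolute constant, then the formula of order $k$ gives $\log\rho_A$ to within $\nu^{k+1}/\varepsilon+2\nu^2$. On unweighted expanders of bounded degree with fixed scores, an order $k=O(\log N)$ therefore determines $\rho_A$ up to a factor $1+o(1)$ whenever $\beta=o(\log^{-12}N)$. For every even $k$, an example attains the first error term up to a constant depending on $k$. The proof combines coalescing random walks with the construction of an approximate martingale.

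**Weak-selection theory tells us whether an infinitesimal influence of scores on imitation helps a new opinion. In a large population, however, an influence that is tiny in each encounter can change the chance of success by many orders of magnitude. We show that on rapidly mixing networks this effect can still be computed from coalescing random walks, provided that selection is weak on the time scale of mixing. The method expands an exponent in the selection intensity and keeps as many terms as the population size requires. The network may be sparse and irregular, and the game need not be additive.**

## I. Introduction

The fixation probability is a basic measure of the ability of a strategy or an opinion to spread through a structured population. For games on general graphs it is usually studied through its derivative at zero selection. Chen justified this perturbative approach for voter model perturbations [2]. Allen *et al.* expressed the derivative for the donation game through meeting times on an arbitrary weighted graph [3], and McAvoy and Allen treated a wide class of update rules and nonlinear games [4]. McAvoy has recently accelerated the computation of the meeting times [5]. Li, Chen, Yang and Szolnoki [1] applied the approach to binary opinions whose scores combine public information with feedback from neighbors. Their main result is an expansion $N\rho_A=1+\beta\gamma_A+O(\beta^2)$ on a fixed network, with $\gamma_A$ given by coalescence times of two and three walkers. It yields the spreading condition $\gamma_A>0$.

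The derivative does not settle what happens at a given intensity in a large population. For well-mixed populations one has Kimura's formula [6], its analogue for pairwise comparison [7], and the WKB analysis of Assaf and Mobilia [8]. Sample and Allen showed that the limits of weak selection and large population do not commute there [9]. On networks, diffusion formulas were derived heuristically by Ohtsuki *et al.* [10] and by Sood, Antal and Redner [11]. For death-birth updating, Chen proved a diffusion limit for the donation game at intensities of order $1/N$ [12]. The same paper validates the first-derivative test up to that order when the stationary distribution is comparable to the uniform one. At larger intensities, Cox and Durrett [13] and Chen [14] obtained deterministic limits for the density. Such limits do not determine the fixation probability of a single seed, which may be exponentially small in $\beta N$.

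In this work we determine that probability in the model of [1], with a multiplicative error that is explicit in the mixing time. We construct polynomials $\Phi_1,\Phi_2,\dots$, independent of $\beta$, such that
$$
\frac1{N\rho_A}\approx\int_0^1\exp\big[-\beta\Phi_1(u)-\dots-\beta^k\Phi_k(u)\big]\,du .
$$
The case $k=1$ has the form of Kimura's formula, and its linearization in $\beta$ is the result of [1]. The higher terms go beyond the diffusion approximation. Our bounds have an explicit dependence on $k$, so $k$ may grow with $N$. On unweighted bounded-degree expanders with fixed scores, this gives the asymptotic value of $\rho_A$ for all $\beta=o(\log^{-12}N)$, far above the diffusive scale $1/N$.

Several ingredients are classical. We use voter model duality [15], the perturbed test function method [16], and an exponential ansatz of WKB type [8]. The principle that a voter model behaves like a well-mixed one when walkers mix before they meet is developed in [17,18]. What we add is a quantitative form of this principle for polynomials of arbitrary degree (Lemma 3), and an iteration that loses only a power of the degree at each order.

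Section II fixes the model. Section III states the theorem, proves the random walk estimate and derives consequences. Section IV concludes, and the Appendix completes the proof of the theorem.

## II. Model

The network is a connected graph on $N\ge2$ vertices, without loops, with weights $\omega_{ij}=\omega_{ji}\ge0$. Put
$$
\omega_i=\sum_j\omega_{ij},\qquad W=\sum_i\omega_i,\qquad p_{ij}=\frac{\omega_{ij}}{\omega_i},\qquad \pi_i=\frac{\omega_i}{W}.
$$
Then $\pi_ip_{ij}=\pi_jp_{ji}$. A state is a vector $s\in\{0,1\}^N$, where $1$ stands for opinion $A$ and $0$ for $B$. The weighted frequency of $A$ is $M(s)=\sum_i\pi_is_i$.

Let $\delta_A,\delta_B$ be the basic scores, let $\delta=\delta_A-\delta_B$, and let $a,b,c,d$ be the feedback scores of the encounters $AA,AB,BA,BB$. We allow all real values. The total score of agent $i$ is
$$
f_i(s)=\delta_B+\delta s_i+\sum_l\omega_{il}\big[d+(b-d)s_i+(c-d)s_l+(a-b-c+d)s_is_l\big].\tag{1}
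$$
Agent $i$ copies $j$ at rate $p_{ij}F(\beta(f_j-f_i))$, where $F(x)=1/(1+e^{-x})$ and $\beta\ge0$. Write $e_{ij}=(s_i-s_j)^2$, and let $\Delta_i\varphi$ be the change in a function $\varphi$ when $s_i$ is flipped. The generator is
$$
\mathcal L_\beta\varphi=\sum_{i,j}p_{ij}e_{ij}F\big(\beta(f_j-f_i)\big)\Delta_i\varphi .\tag{2}
$$
Reversibility gives $\mathcal L_0M=0$.

The process is absorbed in $\mathbf 0$ or $\mathbf 1$. Let $\rho(s)$ be the probability of absorption in $\mathbf 1$. If $\mathbf 1_i$ is the state in which only $i$ holds $A$, then $\rho_A=N^{-1}\sum_i\rho(\mathbf 1_i)$. Exchanging the opinions defines $\rho_B$. We write $\gamma_A,\gamma_B$ for the derivatives of $N\rho_A,N\rho_B$ at $\beta=0$.

A *walker* jumps from $i$ to $j$ at rate $p_{ij}/2$. Let $P_t$ be its transition matrix and $v(t)=\max_x\|P_t(x,\cdot)-\pi\|_{\rm TV}$. The mixing time $t_{\rm mix}$ is the least $t$ with $v(t)\le1/4$. It satisfies $v(nt_{\rm mix})\le2^{-n}$ for integers $n\ge1$ [19]. Our parameters are
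$$
\pi_*=\max_i\pi_i,\qquad \varepsilon=\pi_*(1+t_{\rm mix}),\qquad
\Lambda=W\Big(\max\{|a|,|b|,|c|,|d|\}+\frac{|\delta|}{\min_i\omega_i}\Big),\qquad \kappa=\beta\Lambda .\tag{3}
$$
We exclude the neutral case $\Lambda=0$. The letter $C$ denotes absolute constants, which may change from line to line.

## III. Results

Section III A constructs functions $\chi_n(s)$ and polynomials $\Phi_n(u)$, with $\deg\Phi_n\le2n$ and $\Phi_n(0)=0$. They depend only on the network and the scores. Given $k$, put
$$
Y_k=M+\sum_{n=1}^k\beta^n\chi_n,\qquad \Psi_k=\sum_{n=1}^k\beta^n\Phi_n,\qquad g_\theta(y)=\int_0^ye^{-\Psi_k(u)-\theta u}\,du .\tag{4}
$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Take any network and scores as in Section II, and suppose that*
$$
1\le k\le1/\pi_*,\qquad \nu:=C_0k^{11}\varepsilon\kappa\le\tfrac12 .\tag{5}
$$
*(i) For each state $s$ we have $|Y_k(s)-M(s)|\le\nu M(s)$, and there is $\theta$ with $|\theta|\le\nu^{k+1}/\varepsilon$ such that*
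$$
\rho(s)=g_\theta(Y_k(s))/g_\theta(1).\tag{6}
$$
*(ii) There are $\theta,\theta_0$ with $|\theta|\le\nu^{k+1}/\varepsilon$ and $|\theta_0|\le\nu^2\pi_*/\varepsilon$ such that*
$$
N\rho_A=(1+\theta_0)/g_\theta(1).\tag{7}
$$
*In particular,*
$$
E_k:=\log\Big(N\rho_A\int_0^1e^{-\Psi_k(u)}du\Big)\quad\text{satisfies}\quad|E_k|\le\frac{\nu^{k+1}}\varepsilon+2\nu^2 .\tag{8}
$$

The proof is in the Appendix. Letting $k$ grow removes the factor $1/\varepsilon$.

**Corollary 2.** *Take $k=\lceil\log(1/\pi_*)\rceil$. If $\nu\le1/e$, then $|E_k|\le2\nu$. Hence, along any sequence of networks, scores and intensities with $\varepsilon\kappa\log^{11}N\to0$,*
$$
\rho_A=\frac{1+O(\varepsilon\kappa\log^{11}N)}{N\int_0^1e^{-\Psi_k(u)}du}.
$$

*Proof.* We have $1\le k\le1/\pi_*$, $k\le1+\log N$ and $\nu^k\le\pi_*\le\varepsilon$. Apply (8). ∎

Consider unweighted graphs with bounded degrees and spectral gap bounded away from zero, and fix the scores. Then $\Lambda=O(N)$, $t_{\rm mix}=O(\log N)$ [19], and $\varepsilon\kappa=O(\beta\log N)$. Corollary 2 thus applies for $\beta=o(\log^{-12}N)$. If $\beta\le N^{-\alpha}$ with $\alpha>0$, then (8) shows that any fixed $k$ with $(k+1)\alpha>1$ already gives $E_k\to0$.

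### A. Construction of the series

Every function of the state has a unique multilinear form $\varphi=\sum_S\hat\varphi_Ss^S$, where $s^S=\prod_{i\in S}s_i$. Its degree is the degree of this form. Define
$$
\partial_x\varphi=\sum_{S\ni x}\hat\varphi_Ss^{S\setminus\{x\}},\qquad \bar\varphi(u)=\sum_S\hat\varphi_Su^{|S|},\qquad J\varphi=\varphi-\bar\varphi(M).
$$
Then $\Delta_i\varphi=(1-2s_i)\partial_i\varphi$. The number $\bar\varphi(u)$ is the mean of $\varphi$ when agents hold $A$ independently with probability $u$. The function $J\varphi$ vanishes at $\mathbf 0$ and $\mathbf 1$.

Let $T_t=e^{t\mathcal L_0}$. If $R$ vanishes at $\mathbf 0$ and $\mathbf 1$, then $\mathcal GR=\int_0^\infty T_tR\,dt$ is the unique solution of $\mathcal L_0\varphi=-R$ that vanishes at these states. Since $\mathcal L_0=\frac12\sum_{i,j}p_{ij}(s_j-s_i)\partial_i$, neither $T_t$ nor $\mathcal G$ increases the degree.

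For a number $z$, a function $\chi$ and a polynomial $\Phi$, put $Y=M+\chi$ and
$$
H(z,\chi,\Phi)=\sum_{i,j}p_{ij}e_{ij}F\big(z(f_j-f_i)\big)\,\Delta_iY\int_0^1e^{\Phi(Y)-\Phi(Y+\tau\Delta_iY)}d\tau .\tag{9}
$$
By (2), $\mathcal L_z\int_0^Ye^{-\Phi(u)}du=e^{-\Phi(Y)}H$. We therefore want to make $H$ small.

The function $H$ vanishes at $(z,\chi,\Phi)=0$. Using $\mathcal L_0M=0$, its linear part there is
$$
zR_1+\mathcal L_0\Big[\chi-\int_0^M\Phi(u)\,du\Big],\qquad R_1=\frac14\sum_{i,j}\pi_ip_{ij}(s_j-s_i)(f_j-f_i).\tag{10}
$$
Suppose that the first $n\ge0$ terms are known. Let
$$
H_n(z)=H\Big(z,\ \sum_{l=1}^nz^l\chi_l,\ \sum_{l=1}^nz^l\Phi_l\Big),
$$
and let $R_{n+1}$ be the coefficient of $z^{n+1}$ in $H_n(z)$. Define
$$
\varphi_{n+1}=\mathcal GR_{n+1},\qquad \chi_{n+1}=J\varphi_{n+1},\qquad \Phi_{n+1}(u)=\bar\varphi_{n+1}'(0)-\bar\varphi_{n+1}'(u).\tag{11}
$$
These definitions give, for every $n\ge1$,
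$$
\chi_n-\int_0^M\Phi_n(u)\,du=\varphi_n-\bar\varphi_n'(0)M .\tag{12}
$$
By (10) and (12), $H_{n+1}-H_n=-z^{n+1}R_{n+1}+O(z^{n+2})$. Induction shows that $H_n(z)=O(z^{n+1})$.

The functions $R_n,\varphi_n,\chi_n$ have degree at most $2n+1$, and so $\deg\Phi_n\le2n$. To see this inductively, write $e_{ij}\Delta_iY=(s_j-s_i)\partial_iY$ in (9). In each of $\partial_iY$, $F(z(f_j-f_i))$, $\Phi(Y)$ and $\Phi(Y+\tau\Delta_iY)$, the coefficient of $z^l$ has degree at most $2l$. Products and exponentials preserve this property. It follows that $\Phi_1,\dots,\Phi_k$ can be computed in $N^{O(k)}$ arithmetic operations.

The first polynomial is determined by the weak-selection coefficients. Differentiating $\mathcal L_\beta\rho=0$ shows that $\varphi_1$ is the derivative of $\rho$ at $\beta=0$. The cubic $\bar\varphi_1$ thus vanishes at $0$ and $1$ and satisfies
$$
\bar\varphi_1'(0)=\sum_i\varphi_1(\mathbf 1_i)=\gamma_A,\qquad \bar\varphi_1'(1)=-\sum_i\varphi_1(\mathbf 1-\mathbf 1_i)=\gamma_B .
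$$
Therefore
$$
\Phi_1(u)=(4\gamma_A+2\gamma_B)u-3(\gamma_A+\gamma_B)u^2 .\tag{13}
$$

### B. Coalescing random walks

Start a walker at each vertex of a set $S$, and let walkers merge when they meet. If $\xi_t^S$ is the set occupied at time $t$, voter model duality [15] states that
$$
T_ts^S=\mathbb E\,s^{\xi^S_t}.\tag{14}
$$
Thus $\Phi_n$ involves at most $2n+1$ walkers. For nonempty $S$, let $h_S$ be the mean time until one walker remains. By (14), $\sum_x\mathcal G(s^S-s^{S'})(\mathbf 1_x)=h_{S'}-h_S$. Applied to $R_1=\frac12\sum\pi_ip_{ij}(s_i-s_j)f_i$, this gives
$$
\begin{aligned}
\gamma_A={}&\frac W2\sum_{i,j,l}\pi_i^2p_{ij}p_{il}\big[(a-b-c+d)(h_{ijl}-h_{il})+(b-d)h_{ij}+(c-d)(h_{jl}-h_{il})\big]\\
&+\frac\delta2\sum_{i,j}\pi_ip_{ij}h_{ij}.
\end{aligned}\tag{15}
$$
This is the formula of [1] in terms of continuous-time coalescence times. (A merged pair must jump at the rate of one walker, so that $h_{iil}=h_{il}$. The three-walker recurrence printed in [1] doubles that rate.)

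To control higher orders we use
$$
|\varphi|_1=\sum_S|\hat\varphi_S|,\qquad \|\varphi\|=\max_x\frac{|\partial_x\varphi|_1}{\pi_x}.
$$
For a polynomial in $u$, $|\cdot|_1$ also denotes the sum of the absolute values of the coefficients. Expanding in monomials gives
$$
|\varphi(s)|\le|\varphi|_1,\qquad|\varphi\psi|_1\le|\varphi|_1|\psi|_1,\qquad|\partial_x(\varphi\psi)|_1\le|\partial_x\varphi|_1|\psi|_1+|\varphi|_1|\partial_x\psi|_1 .\tag{16}
$$
Moreover, $\sum_S|S||\hat\varphi_S|=\sum_x|\partial_x\varphi|_1\le\|\varphi\|$ and $\|M^n\|\le n$. Hence $\|J\varphi\|\le2\|\varphi\|$.

Since $\mathbb P(x\in\xi_t^S)\le\sum_{i\in S}P_t(i,x)$, duality and reversibility give
$$
\frac{|\partial_xT_t\varphi|_1}{\pi_x}\le\sum_iP_t(x,i)\frac{|\partial_i\varphi|_1}{\pi_i}.
$$
For $\varphi$ of degree at most $m$, it follows that
$$
\|T_t\varphi\|\le\|\varphi\|,\qquad\|\varphi-T_t\varphi\|\le t\|\mathcal L_0\varphi\|,\qquad\|T_t\varphi\|\le m|\varphi|_1+v(t)\|\varphi\| .\tag{17}
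$$

The next lemma says that a polynomial which changes slowly under neutral drift is close to a function of $M$.

**Lemma 3.** *If $m\ge3$ and $\varphi$ has degree at most $m$, then*
$$
\|J\varphi\|\le C\big(m\,t_{\rm mix}\|\mathcal L_0\varphi\|+m^4\varepsilon|\varphi|_1\big).
$$

*Proof.* Put $\mu(t)=\pi_*(1+t)$. A walker with any starting point meets an independent stationary walker during $[0,t]$ with probability at most $\mu(t)$. Indeed, they coincide initially with probability at most $\pi_*$, and each jumps onto the other at mean rate at most $\pi_*/2$. By time reversal, if both walkers are stationary, the probability that they meet during $[0,t]$ and that the first ends at $x$ is at most $\pi_x\mu(t)$.

We build coalescing walkers from independent labeled walkers by deleting the larger label whenever two surviving walkers meet.

*Step 1: powers of $M$.* We have $M^n=\mathbb E\,s^U$, where $U$ is the set of values of $n$ independent samples from $\pi$. Hence $JM^n=\mathbb E[M^n-M^{|U|}]$. Since $\mathbb P(|U|<n)\le\binom n2\pi_*$, we get $\|JM^n\|\le n^3\pi_*$.

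Now run $n$ independent stationary walkers for time $t$. The monomial of all endpoints has mean $M^n$, and the monomial of the surviving endpoints has mean $T_tM^n$. They differ only if some pair has met. A union bound over that pair and over the walker ending at $x$ gives
$$
|\partial_x(T_tM^n-M^n)|_1\le2n\tbinom n2\pi_x\mu(t).
$$
Consequently, every polynomial $q$ of degree at most $m$ satisfies
$$
\|JT_t\,q(M)\|\le3m^3\mu(t)|q|_1 .\tag{18}
$$

*Step 2: contraction.* We claim that, for an absolute constant $C_1$ and every $\varphi$ of degree at most $m$,
$$
\|JT_{2t}\varphi\|\le C_1m^2\big(v(t)+\mu(t)\big)\|\varphi\| .\tag{19}
$$
Abbreviate $v=v(t)$ and $\mu=\mu(t)$. For each $S$, run independent walkers $X^i$ from the vertices $i\in S$. Let $K\subseteq S$ be the set of labels surviving at time $t$. With $\ell_y=\sum_xP_t(y,x)s_x$, set
$$
\psi=\sum_S\hat\varphi_S\,\mathbb E\prod_{i\in K}s_{X^i_{2t}}=\sum_S\hat\varphi_S\,\mathbb E\prod_{i\in K}\ell_{X^i_t},\qquad q(u)=\sum_S\hat\varphi_S\,\mathbb E\,u^{|K|}.
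$$
Let $B_{jl}$ be the event that $X^j$ and $X^l$ coincide at some time in $[t,2t]$. If none of these events occurs, then $\xi^S_{2t}=\{X^i_{2t}:i\in K\}$. Therefore
$$
|\partial_x(T_{2t}\varphi-\psi)|_1\le2\sum_S|\hat\varphi_S|\sum_{i\in S}\ \sum_{j,l\in S,\ j<l}\mathbb P(B_{jl},\,X^i_{2t}=x).
$$
Each pair contains a label other than $i$. Couple its walker on $[t,2t]$ with a stationary walker, independently of the remaining walkers, with failure probability at most $v$. Each probability in the sum is then at most $(v+\mu)P_{2t}(i,x)+\zeta(i,x)$. Here $\zeta(i,x)$ is the probability that $X^i_{2t}=x$ and that $X^i$ meets an independent stationary walker during $[t,2t]$.

We have $\sum_i\pi_i\zeta(i,x)\le\pi_x\mu$ and $\sum_{S\ni i}|\hat\varphi_S|\le\pi_i\|\varphi\|$. Hence
$$
\|T_{2t}\varphi-\psi\|\le m^2(v+2\mu)\|\varphi\| .
$$

Next, $|\ell_y|_1=|M|_1=1$ and $|\ell_y-M|_1\le2v$. Replacing the factors $\ell_{y_i}$ by $M$ one at a time and using (16), we get
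$$
\Big|\partial_x\Big(\prod_{i\in K}\ell_{y_i}-M^{|K|}\Big)\Big|_1\le\sum_{i\in S}\Big[|P_t(y_i,x)-\pi_x|+2mv\big(P_t(y_i,x)+\pi_x\big)\Big].
$$
Take $y_i=X^i_t$, average, and sum with the weights $|\hat\varphi_S|$. The bound $\sum_{S\ni i}|\hat\varphi_S|\le\pi_i\|\varphi\|$ reduces the sum to an average over $y\sim\pi$. Reversibility gives $\sum_y\pi_y|P_t(y,x)-\pi_x|\le2v\pi_x$, so
$$
\|\psi-q(M)\|\le(2+4m)v\|\varphi\| .
$$
Finally, Step 1 gives $\|Jq(M)\|\le\pi_*\sum_S|S|^3|\hat\varphi_S|\le m^2\mu\|\varphi\|$. These three bounds prove (19).

*Step 3: conclusion.* Let $n\ge1$ be the least integer with $C_1m^22^{-n}\le1/4$. Then $n\le Cm$. Put $t=nt_{\rm mix}$, so that $\mu(t)\le n\varepsilon$.

Suppose first that $C_1m^2n\varepsilon\le1/4$. Apply (17), (19) and (18) to the three terms of
$$
J\varphi=J(\varphi-T_{2t}\varphi)+JT_{2t}J\varphi+JT_{2t}\bar\varphi(M).
$$
This gives $\|J\varphi\|\le4t\|\mathcal L_0\varphi\|+\frac12\|J\varphi\|+6m^3n\varepsilon|\varphi|_1$, which proves the lemma in this case.

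Otherwise $1\le Cm^3\varepsilon$. By (17) at time $t_{\rm mix}$,
$$
\|\varphi\|\le t_{\rm mix}\|\mathcal L_0\varphi\|+m|\varphi|_1+\tfrac14\|\varphi\| ,
$$
and the lemma follows from $\|J\varphi\|\le2\|\varphi\|$. ∎

### C. Condition for $\rho_A>1/N$

Under (5), opinion $A$ is favored if $\log\int_0^1e^{-\Psi_k}$ is below $-(\nu^{k+1}/\varepsilon+2\nu^2)$. It is disfavored if this logarithm is above $\nu^{k+1}/\varepsilon+2\nu^2$. Away from borderline cases the test takes a simple form for large $\kappa$.

**Corollary 4.** *Consider a sequence with $\kappa\to\infty$, $\varepsilon\kappa\to0$, $\gamma_A/\Lambda\to\alpha_A$ and $\gamma_B/\Lambda\to\alpha_B$. If*
$$
2\alpha_A+\alpha_B>0\quad\text{and}\quad\alpha_A>\alpha_B,\tag{20}
$$
*then $N\rho_A\sim\beta(4\gamma_A+2\gamma_B)\to\infty$. If either inequality is strictly reversed, then $\log(N\rho_A)\sim\kappa\min_{[0,1]}V\to-\infty$, where*
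$$
V(u)=u\big[(1-u)(4\alpha_A+2\alpha_B)+u(\alpha_A-\alpha_B)\big].
$$

*Proof.* Use (7) with $k=1$. Then $\theta_0\to0$ and $\theta=o(\kappa)$. By (13), $(\beta\Phi_1(u)+\theta u)/\kappa$ is a quadratic that vanishes at $0$ and whose coefficients converge to those of $V$. Under (20), $V(u)/u$ is bounded below by a positive constant. Rescaling $u$ by $\kappa$ and using dominated convergence gives $\kappa g_\theta(1)\to1/V'(0)$. In the other case $\min V<0$, and $\kappa^{-1}\log g_\theta(1)\to-\min V$. ∎

In this range the single condition $\gamma_A>0$ of [1] is thus replaced by two. This is a network counterpart of the well-mixed result of Sample and Allen [9].

### D. Representative cases

We return to the three cases studied in [1], with fixed scores.

**Case I:** $a=b=c=d=0$. Here $\gamma_B=-\gamma_A$ and $\Phi_1(u)=2\gamma_Au$. If $C_0\varepsilon\kappa\le1/2$, then
$$
N\rho_A=(1+\theta_0)\frac{x}{1-e^{-x}},\qquad x=2\beta\gamma_A+O(\varepsilon\kappa^2).
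$$

**Case II:** $\delta=b=c=0$ and $a,d>0$. By (15) and symmetry, $\gamma_A=\lambda(a-qd)$ and $\gamma_B=\lambda(d-qa)$, where $q=(a/d)^*$ is the weak-selection threshold. Suppose that $\lambda/W$ has a positive limit and that $q\to q_0\in[1,2)$. For $1\ll\kappa\ll1/\varepsilon$, Corollary 4 places the threshold at
$$
\frac ad=\frac{2q_0-1}{2-q_0}.
$$
This exceeds $q_0$ when $q_0>1$. Between the two thresholds, $A$ passes the weak-selection test, but $N\rho_A$ is exponentially small in $\kappa$.

**Case III:** $\delta=a=d=0$ and $b,c<0$. Now $\gamma_A=\lambda(b-qc)$ and $\gamma_B=\lambda(c-qb)$, with $q=(b/c)^*$. We have $\lambda>0$ because $h_{ijl}<h_{ij}+h_{il}$ in (15). Since $c<0$, the weak-selection condition is $b/c<q$; the inequality is printed in the opposite direction in [1]. Suppose that $\lambda/W$ has a positive limit and that $q\to q_0\in(1/2,1]$. Then (20) becomes $b/c<(2q_0-1)/(2-q_0)$.

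### E. An exactly solvable test

The following example shows that the higher-order terms are needed.

**Proposition 5.** *Fix an even $k\ge2$. There are $c_k,\beta_k,L_k>0$ with the following property. Take the unweighted complete bipartite graph $K_{L,2L}$ with $L\ge L_k$, let $a=b=c=d=0$, and let $0<\beta\le\beta_k$. Then $|E_k|\ge c_kL\beta^{k+1}$ for at least one choice of $\delta=\pm1$ and at least one of the intensities $\beta,2\beta,\dots,(k+1)\beta$.*

On this graph $t_{\rm mix}=O(1)$, $\pi_*=1/(2L)$ and $\Lambda=4L$. The term $\nu^{k+1}/\varepsilon$ in (8) is therefore of order $L\beta^{k+1}$, and it is attained up to a constant depending on $k$.

*Proof.* We use a product martingale, as in [20]. Take $\delta=1$ and put
$$
y=\frac{2+e^{-\beta}}{2+e^\beta},\qquad x=\frac{e^{-2\beta}}y .
$$
These numbers satisfy $e^\beta(x-1)/2=1-1/y$ and $e^\beta(y-1)=(1-1/x)/2$. Let $Z(s)$ be the product with a factor $x$ for each $A$ on the smaller side and a factor $y$ for each $A$ on the larger side. By the two identities, every discordant edge contributes zero to $\mathcal L_\beta Z$. Hence $\rho(s)=(1-Z(s))/(1-Z(\mathbf 1))$, and
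$$
\log\frac{\rho_A}{\rho_B}=L\Big[2\beta+\log\frac{2+e^\beta}{2+e^{-\beta}}\Big]+\log\frac{3-x-2y}{1/x+2/y-3}.\tag{21}
$$
The last term is analytic at $\beta=0$ and independent of $L$.

For $n\ge2$, the $n$th derivative of $\log(2+e^\beta)$ is $2U_n(w)/(2+w)^n$, where $w=e^\beta$, $U_2=w$ and $U_{n+1}=w[(2+w)U_n'-nU_n]$. By induction $U_n\equiv w^{n-1}\pmod 2$, so $U_n(1)\ne0$. As $k+1$ is odd, the bracket in (21) has a nonzero derivative of order $k+1$ at $0$.

Exchanging the opinions in (9) and (11) replaces $\varphi_n(s)$ by $-\varphi_n(\mathbf 1-s)$ and $\Phi_n(u)$ by $\Phi_n(1-u)-\Phi_n(1)$. Therefore
$$
E_k|_{\delta=1}-E_k|_{\delta=-1}=\log(\rho_A/\rho_B)-\Psi_k(1).
$$
Take the finite difference of order $k+1$ at the intensities $0,\beta,\dots,(k+1)\beta$. It annihilates $\Psi_k(1)$, which is a polynomial of degree at most $k$ in the intensity. By (21) and the mean value theorem, its absolute value is at least a positive constant times $L\beta^{k+1}$ for large $L$ and small $\beta$. Since $E_k=0$ at intensity zero, the claim follows. ∎

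## IV. Conclusion

For the opinion model of [1], we have replaced the first-order expansion by a series for an exponent, with a multiplicative error bound under condition (5). Each term is computed from finitely many coalescing walkers. When $\varepsilon\kappa\log^{11}N\to0$, a logarithmic number of terms gives $\rho_A$ up to a factor $1+o(1)$, even if $\rho_A$ is exponentially small in $\kappa$.

The gain depends on fast mixing. If $\varepsilon$ is of order one or larger, the theorem covers only bounded $\kappa$. On sparse expanders it does not reach intensities independent of $N$. We have not tried to optimize the power $k^{11}$, and we do not claim that the infinite series converges.

## Appendix: Proof of Theorem 1

Fix $k\le1/\pi_*$ and put $m=2k+1$. Then $m\pi_*\le3$. For a function $\chi$ and a polynomial $\Phi$, write
$$
\mathcal N(\chi,\Phi)=m\|\chi\|+m\varepsilon|\Phi|_1 .
$$

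### 1. Sums over discordant edges

A *family* $r=(r_{ij})$ assigns a complex function of the state to each ordered pair with $\omega_{ij}>0$. Define
$$
\|r\|_m=\max_{i,j}|r_{ij}|_1+\frac1m\max_x\frac1{\pi_x}\sum_{i,j}\pi_ip_{ij}|\partial_xr_{ij}|_1 .
$$
By (16), this norm is submultiplicative for the entrywise product. A family of numbers has norm equal to its largest absolute value. By stationarity of $\pi$, each of the families $s_i$, $s_j$, $\sum_lp_{il}s_l$ and $\sum_lp_{jl}s_l$ has norm at most $2$. Hence (1) and (3) give
$$
\Big\|\frac{f_j-f_i}{\pi_i+\pi_j}\Big\|_m\le C\Lambda .\tag{A1}
$$
Put $w_{ij}=\pi_ip_{ij}(\pi_i+\pi_j)/2$ and
$$
\mathcal E(r)=\sum_{i,j}w_{ij}e_{ij}r_{ij},\qquad Q=\mathcal E(1)=\sum_{i,j}\pi_i^2p_{ij}e_{ij}.
$$
At every state,
$$
|\mathcal E(r)(s)|\le\|r\|_m\,Q(s).\tag{A2}
$$

**Lemma 6.** *Suppose that $R=\mathcal E(r)$ has degree at most $m$, and let $\varphi=\mathcal GR$. Then, with an absolute constant $C_2$,*
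$$
\mathcal N\big(J\varphi,\ \bar\varphi'(0)-\bar\varphi'\big)\le C_2m^5\varepsilon\|r\|_m .
$$

*Proof.* We have $\mathcal L_0M^2=Q/2$, so $\mathcal GQ=2M(1-M)$. Evaluate this identity at $\mathbf 1_x$ and sum over $x$. By duality,
$$
\sum_{i,j}w_{ij}h_{ij}=1-\sum_x\pi_x^2\le1 ,
$$
which is a form of the remeeting time identity of [3].

Duality also gives $T_t(e_{ij}s^S)=\mathbb E[e_{X_tX_t'}\,s^{\xi^S_t}]$, where $X,X'$ start from $i,j$ and all walkers coalesce. The factor $e_{X_tX'_t}$ vanishes after $X$ and $X'$ meet, and it has norm $|\cdot|_1$ equal to $4$ before that. Thus $|\mathcal G(e_{ij}r_{ij})|_1\le4h_{ij}|r_{ij}|_1$, and $|\varphi|_1\le4\|r\|_m$.

Since $w_{ij}\le\pi_*\pi_ip_{ij}$, we also have
$$
\|\mathcal L_0\varphi\|=\|R\|\le\pi_*m\|(e_{ij}r_{ij})\|_m\le C\pi_*m\|r\|_m .
$$
Lemma 3 now gives $\|J\varphi\|\le Cm^4\varepsilon\|r\|_m$. Finally, $|\bar\varphi'(0)-\bar\varphi'|_1\le m|\varphi|_1$. ∎

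### 2. The nonlinear remainder

**Lemma 7.** *There are absolute constants $\sigma_1,C_3>0$ with the following property. Let $z,\chi,\Phi$ be complex, with $\chi(\mathbf 0)=0$ and $\deg\chi,\deg\Phi\le m$. Suppose that*
$$
\sigma:=\varepsilon\Lambda|z|+\mathcal N(\chi,\Phi)\le\sigma_1 .
$$
*Then $H(z,\chi,\Phi)$ is the sum of its linear part (10) and $\mathcal E(r)$, where $r$ is holomorphic in $(z,\chi,\Phi)$ and $\|r\|_m\le C_3\sigma^2/\varepsilon$.*

*Proof.* We first work in the larger ball $\sigma\le2\sigma_1\le1$. By (A1) and $\pi_*\le\varepsilon$, the family $z(f_j-f_i)$ has norm at most $1$ if $\sigma_1$ is small. The Taylor series of $F$ at $0$ has radius of convergence greater than $3$. Therefore
$$
\Big\|\frac{F(z(f_j-f_i))-1/2}{\pi_i+\pi_j}\Big\|_m\le C\Lambda|z|\le\frac C\varepsilon .\tag{A3}
$$

Let $y_i=\partial_iY/\pi_i=1+\partial_i\chi/\pi_i$. Because $\sum_i|\partial_x\partial_i\chi|_1\le m|\partial_x\chi|_1$, the family $y_i$ has norm at most $1+2\|\chi\|\le2$. The family $\Delta_iY=\pi_i(1-2s_i)y_i$ then has norm at most $C\pi_*\le C/m$. Since $Y(\mathbf 0)=0$, we have $|Y|_1\le\|Y\|\le1+1/m$. So, for $0\le\tau\le1$,
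$$
\|Y+\tau\Delta_iY\|_m\le1+\frac Cm,\qquad\|\Phi'(Y+\tau\Delta_iY)\|_m\le m|\Phi|_1\Big(1+\frac Cm\Big)^m\le\frac C\varepsilon .
$$
The exponent in (9) equals
$$
-\pi_i(1-2s_i)y_i\int_0^\tau\Phi'(Y+\tau'\Delta_iY)\,d\tau' .
$$
It is $\pi_i$ times a family of norm at most $C/\varepsilon$. As $\pi_*\le\varepsilon$, the exponential series gives
$$
\Big\|\frac{e^{\Phi(Y)-\Phi(Y+\tau\Delta_iY)}-1}{\pi_i}\Big\|_m\le\frac C\varepsilon .\tag{A4}
$$

Now $H-\mathcal L_0\chi=\mathcal E(\tilde r)$, where
$$
\tilde r_{ij}=\frac{2(1-2s_i)y_i}{\pi_i+\pi_j}\Big[F\big(z(f_j-f_i)\big)\int_0^1e^{\Phi(Y)-\Phi(Y+\tau\Delta_iY)}d\tau-\frac12\Big].
$$
The family $\tilde r$ is holomorphic and vanishes at the origin. By (A3) and (A4), $\|\tilde r\|_m\le C/\varepsilon$.

Let $r$ be $\tilde r$ minus its linear part. For $0<\sigma\le\sigma_1$, apply Cauchy's estimates to $\lambda\mapsto\tilde r(\lambda z,\lambda\chi,\lambda\Phi)$ on the disc $|\lambda|\le2\sigma_1/\sigma$. This gives
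$$
\|r\|_m\le\frac C\varepsilon\sum_{n\ge2}\Big(\frac\sigma{2\sigma_1}\Big)^n\le\frac{C_3\sigma^2}\varepsilon .\qquad\blacksquare
$$

### 3. Bounds on the series

Put $c_1=F(-1)e^{-3}/8$. Choose an absolute constant $c_0>0$ such that
$$
c_0\le\min\{\sigma_1,1/10\},\qquad C_2C_3c_0\le1,\qquad2C_3c_0^2\le c_1 .
$$
Set $\sigma_0=c_0m^{-6}$ and $z_0=1/(C_0k^{11}\varepsilon\Lambda)$, so that $\nu=\beta/z_0$.

We have $R_1=\mathcal E(r)$ with $r_{ij}=(1-2s_i)(f_j-f_i)/(2\pi_i+2\pi_j)$. By (A1) and Lemma 6, $\mathcal N(\chi_1,\Phi_1)\le Cm^5\varepsilon\Lambda$. Since $m\le3k$, we can fix the absolute constant $C_0\ge1$ so that
$$
\varepsilon\Lambda z_0+z_0\,\mathcal N(\chi_1,\Phi_1)\le\sigma_0/2 .\tag{A5}
$$
We claim that
$$
z_0^n\,\mathcal N(\chi_n,\Phi_n)\le\sigma_0/m\qquad(2\le n\le k).\tag{A6}
$$

Let $1\le n\le k$, and assume (A6) up to order $n$. For $|z|\le z_0$, the arguments of $H$ in the definition of $H_n(z)$ satisfy $\sigma\le\sigma_0$. By Lemma 7, $H_n(z)$ is a polynomial of degree at most $n$ in $z$ plus $\mathcal E(r(z))$, where $r(z)$ is holomorphic and $\|r(z)\|_m\le C_3\sigma_0^2/\varepsilon$.

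We know that $H_n(z)=O(z^{n+1})$. Hence the Taylor coefficients $r^{(l)}$ of $r(z)$ satisfy
$$
H_n(z)=\sum_{l>n}z^l\,\mathcal E(r^{(l)}),\qquad\|r^{(l)}\|_m\le\frac{C_3\sigma_0^2}{\varepsilon z_0^{\,l}} .\tag{A7}
$$
If $n<k$, then $R_{n+1}=\mathcal E(r^{(n+1)})$ has degree at most $2n+3\le m$. Lemma 6 gives
$$
z_0^{n+1}\mathcal N(\chi_{n+1},\Phi_{n+1})\le C_2C_3m^5\sigma_0^2\le\sigma_0/m .
$$
This proves (A6), and it proves (A7) for $n=k$.

Now take $z=\beta=\nu z_0$ with $\nu\le1/2$, and write $Y=Y_k$ and $\Psi=\Psi_k$. From (A5) and (A6),
$$
\|Y-M\|\le\frac\nu{10},\qquad\max_{[0,1]}|\Psi'|\le m|\Psi|_1\le\frac\nu{10\,\varepsilon}.\tag{A8}
$$
From (A2) and (A7), at every state,
$$
|H_k(\beta)|\le c_1\theta_*Q,\qquad\theta_*:=\nu^{k+1}/\varepsilon .\tag{A9}
$$

### 4. Comparison with martingales

By (A8), $|\partial_iY(s)-\pi_i|\le\nu\pi_i/10$ at every state. Also $Y(\mathbf 0)=0$ and $Y(\mathbf 1)=1$. Thus $Y$ is increasing, takes values in $[0,1]$, and satisfies $|Y-M|\le\nu M/10$.

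For $|\theta|\le\theta_*$, let $H^\theta$ be the expression (9) with $z=\beta$, $\chi=Y-M$ and $\Phi(u)=\Psi(u)+\theta u$. Then $H^0=H_k(\beta)$, and
$$
\frac{\partial H^\theta}{\partial\theta}=-\sum_{i,j}p_{ij}e_{ij}F\big(\beta(f_j-f_i)\big)(\Delta_iY)^2\int_0^1\tau\,e^{\Psi(Y)-\Psi(Y+\tau\Delta_iY)-\theta\tau\Delta_iY}d\tau .
$$
Here $\beta|f_j-f_i|\le2\pi_*\kappa\le1$ and $\pi_i/2\le|\Delta_iY|\le3\pi_i/2$. By (A8) and $\pi_*\le\varepsilon$, the exponent is at least $-3$. Hence $\partial H^\theta/\partial\theta\le-c_1Q$, and (A9) yields
$$
H^{\theta_*}\le0\le H^{-\theta_*}.
$$

It follows that $g_{\theta_*}(Y)$ is a bounded supermartingale and $g_{-\theta_*}(Y)$ is a bounded submartingale. Stopping at absorption gives
$$
\frac{g_{-\theta_*}(Y(s))}{g_{-\theta_*}(1)}\le\rho(s)\le\frac{g_{\theta_*}(Y(s))}{g_{\theta_*}(1)} .\tag{A10}
$$
The intermediate value theorem proves part (i).

### 5. A single seed

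Put $u_i=Y(\mathbf 1_i)$, so that $|u_i-\pi_i|\le\nu\pi_i/10$. Sum (A10) over the states $\mathbf 1_i$ and apply the intermediate value theorem again. For some $|\theta|\le\theta_*$,
$$
N\rho_A=\frac1{g_\theta(1)}\sum_ig_\theta(u_i).
$$
We have $|\theta|\le\nu^2/\varepsilon$, and $|\Psi(u)|\le\nu u/(10\varepsilon)$ on $[0,1]$. Thus $|\Psi(u)+\theta u|\le0.6\,\nu u/\varepsilon\le1$ on $[0,u_i]$. Using $|e^{-x}-1+x|\le x^2$ for $|x|\le1$, together with $u_i\le1.05\,\pi_i$ and $\pi_i\le\varepsilon$, we obtain
$$
\Big|g_\theta(u_i)-u_i+\int_0^{\pi_i}\Psi\Big|\le\Big|\int_{\pi_i}^{u_i}\Psi\Big|+\frac{|\theta|u_i^2}2+\frac{0.36\,\nu^2u_i^3}{3\varepsilon^2}\le\frac{\nu^2\pi_i^2}\varepsilon .
$$
Finally, (12) and the identity $\bar\varphi_n'(0)=\sum_i\varphi_n(\mathbf 1_i)$ give
$$
\sum_i\Big(u_i-\int_0^{\pi_i}\Psi\Big)=1+\sum_{n=1}^k\beta^n\Big(\sum_i\varphi_n(\mathbf 1_i)-\bar\varphi_n'(0)\Big)=1 .
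$$
Hence $\sum_ig_\theta(u_i)=1+\theta_0$ with $|\theta_0|\le\nu^2\pi_*/\varepsilon$, which is (7). The bound (8) follows from $|\log(g_\theta(1)/g_0(1))|\le|\theta|$ and $|\theta_0|\le\nu^2\le1/4$. ∎
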